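# A sharp sensitivity theorem for covering integer programs with independent random data

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider covering integer programs with 0-1 variables and costs in $[0,1]$ whose constraints form independent random groups. The zero-nonzero pattern, the distributions and the size of the program are arbitrary. We assume that each group is feasible and that its minimal solutions have at most $r$ nonzero variables. Let $k\to\infty$ be a median of the optimum. For fixed $r$ we prove that the optimum is $k+O(k^{r/(r+1)})$ in probability. For $r=o(k)$ we prove that, with probability tending to 1, the optima of two independent instances differ by a factor of at most $1+k^{-1/r}+o(1)$. Both the exponent and the factor are best possible in this class. In particular, for every pattern, a fuzzy program with independent rows and right-hand sides $o(\ln k)$ has an asymptotically deterministic optimum.

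**Key words:** integer programming, sensitivity, concentration of measure

## 1 Introduction

Suppose that the structure of an optimization problem stays fixed while its coefficients keep changing. Does the optimum of one instance tell us the optimum of the next? Papadimitriou and Yannakakis [7] asked what can be done when the coefficients of a linear program are known only up to a margin of error, or only through their distribution.

Asratian and Kuzjurin [1] studied the first possibility for covering programs

$$\min \sum_{j=1}^n c_jx_j,\qquad A\mathbf x\ge \mathbf b,\qquad \mathbf x\in\{0,1\}^n. \tag{1}$$

We call (1) a *fuzzy program* if all $c_j=1$, $\mathbf b>\mathbf 0$, and

a) the zero-nonzero pattern of $A$ is a given $m\times n$ $(0,1)$-matrix $G$ with $G\mathbf 1\ge\mathbf b$;

b) the nonzero elements of $A$ lie in a given interval $[1,M]$.

It is shown in [1] that two matrices with the same pattern can have optima differing by a factor of order $m$, however close $M>1$ is to 1. It is also shown that this factor tends to 1 for a random pattern of density $p$, if $\max_i b_i=o(\ln mp)$ and some further conditions on $m,n,p$ hold. As the authors remark, the programs covered by their theorem are hard to describe explicitly.

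We study the second possibility. The coefficients will be random, but the pattern will be arbitrary. It is convenient to identify $\mathbf x$ with a subset $X$ of $[n]=\{1,\dots,n\}$ and to write $c(X)=\sum_{j\in X}c_j$. We always assume that $0\le c_j\le1$.

**Definition.** A *requirement* is a nonempty family of subsets of $[n]$ closed under taking supersets. Its *rank* is the largest size of an inclusion-minimal member. For an integer $r\ge1$, a *random program of rank $r$* is a sequence $F_1,\dots,F_m$ of independent random requirements, each always of rank at most $r$. Its *optimum* is

$$Z=\min\{c(X):\ X\in F_1\cap\dots\cap F_m\}.$$

The $F_i$ need not be identically distributed, and some may be deterministic. Row $i$ of a fuzzy program is a requirement of rank at most $\lceil b_i\rceil$. A group of mutually dependent rows can be treated as one requirement, of rank at most the sum of the $\lceil b_i\rceil$. Uncapacitated facility location with independent clients has rank 2, since a client needs one facility and one link. Buying edges so as to join independent random pairs of nodes by paths of at most $r$ edges has rank $r$.

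Our main result is that every random program of rank $r$ satisfies

$$\mathbf P\{Z\le a\}\;\mathbf P\{Z\ge(1+\varepsilon)a+t\}\le\exp\Big\{-\frac{\varepsilon^r t}{100\,r}\Big\} \tag{2}$$

for all $a,t\ge0$ and $0<\varepsilon\le1$. Neither $m$ nor $n$ appears here. If a median $k$ of $Z$ tends to infinity and $r=o(k)$, it follows that two independent optima differ, with probability tending to 1, by a factor of at most $1+k^{-1/r}+o(1)$. We construct programs attaining this factor with probability bounded away from zero. Thus all programs of rank $r$ have an asymptotically deterministic optimum if and only if $r=o(\ln k)$. For fixed $r$ the largest possible fluctuations are of order $k^{r/(r+1)}$, up to a logarithmic factor, so the usual square-root law fails from $r=2$ on.

The extremal programs are very large, and their rows are dependent within each group. For fuzzy programs with independent rows we add a variance bound which depends logarithmically on $m$ and $n$ and allows much larger right-hand sides.

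Let us compare (2) with earlier work. Bounds independent of the dimension are usually obtained from Talagrand's convex distance inequality [9] or from the theory of self-bounding functions [2]. These apply to fractional set cover, where a dual solution certifies that the optimum is large. An integer optimum need not have a small certificate of this kind. It is subadditive, and Talagrand's inequality for control by two points [9, Section 3.1] gives

$$\mathbf P\{Z\le a\}^2\,\mathbf P\{Z\ge 2a+t\}\le 2^{-t/r}.$$

Up to constants this is the case $\varepsilon=1$ of (2). Vondrák [11] showed that subadditivity and bounded differences do not imply concentration around one value, and we know of no published general bound below the factor 2. For the minimum vertex cover of a random subgraph of a graph, concentration independent of the dimension was recently proved by van den Brand et al. [3]. That problem has rank 1 and two variables in each row.

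Our proof uses the double sample of Vapnik and Chervonenkis [10] and an induction on coordinates in the manner of [9]. The main step is to repair a cheap solution of one instance with a random $\varepsilon$-fraction of a cheap solution of another. The idea of steering a product distribution through a random set of coordinates also appears in work on tampering attacks, for example [5].

## 2 Worst case analysis

We first show how far the optimum can vary.

**Theorem 1.** Let $r\ge1$ and $k>t\ge1$ be integers, put $\eta=t/k$, and suppose that $\eta^r\le1/100$. There is a random program of rank $r$ with unit costs, in which every requirement consists of at most $r$ covering inequalities, such that $Z\ge k$ always, $\mathbf P\{Z=k\}\ge1/2$, and

$$\mathbf P\{Z>(1+\eta)k\}\ge\frac1{15}\exp\{-320\,\eta^{r+1}k\ln(e/\eta)\}.$$

**Proof.** 1. *A family of sets.* Put $D=\lceil t\ln(e/\eta)\rceil$ and let $N$ be the largest even integer not exceeding $D/(8\eta^r)$. Since $\eta^r\le 1/100$, we have $N\ge D/(10\eta^r)\ge10D$.

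Form each of the sets $E_1,\dots,E_N\subseteq[k]$ independently by drawing $r$ uniform elements with repetition. A fixed $t$-set contains at least $D$ of them with probability at most $(eN\eta^r/D)^D\le e^{-D}$. There are fewer than $(e/\eta)^t\le e^D$ sets of size $t$. Hence we can fix $E_1,\dots,E_N$ so that every set of size at most $t$ contains $E_i$ for fewer than $D$ indices $i$.

2. *The program.* Call the $N/2$-subsets of $[N]$ *labels*. Introduce a variable $x_{j,w}$ for each $j\in[k]$ and each label $w$. For all $j\ne j'$ and every family $\mathcal C$ of labels impose the deterministic requirement

$$\sum_{w\in\mathcal C}x_{j,w}+\sum_{w\notin\mathcal C}x_{j',w}\ge1. \tag{3}$$

This way of forcing agreement goes back to Lund and Yannakakis [4].

Let $S$ be a uniformly random subset of $[N]$. For $i\in[N]$, the $i$th random requirement is void if $i\notin S$. If $i\in S$, it is the system

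$$\sum_{w\ni i}x_{j,w}\ge1\qquad(j\in E_i). \tag{4}$$

The requirements are independent and have rank at most $r$.

3. *The optimum.* Given a feasible solution, let $L_j=\{w:x_{j,w}=1\}$. Taking $\mathcal C$ in (3) to be the complement of $L_j$, we see that $L_j\cap L_{j'}\ne\emptyset$ for all $j\neq j'$. In particular $Z\ge k$. If $|S|\le N/2$, we may choose a label $w\supseteq S$ and put $L_j=\{w\}$ for all $j$. Hence $\mathbf P\{Z=k\}\ge1/2$.

Now consider a solution of cost at most $k+t$. The set $T=\{j:|L_j|\ge2\}$ has at most $t<k$ elements, and all $L_j$ with $j\notin T$ are equal to the same singleton $\{w\}$. By (4), every $i\in S\setminus w$ satisfies $E_i\subseteq T$. Therefore $|S|<N/2+D$. It follows that

$$\mathbf P\{Z>k+t\}\ge\mathbf P\{|S|\ge N/2+D\}\ge\tfrac1{15}e^{-16D^2/N}.$$

The last inequality holds for every even $N$ and every integer $0\le D\le N/8$ [6, Proposition 7.3.2]. Finally, $16D^2/N\le160D\eta^r\le320\,\eta^{r+1}k\ln(e/\eta)$. ∎

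The example can be written as a fuzzy program for any $1<M\le2$. Add a variable $x_0$ and replace the $i$th random requirement by

$$x_0\ge1,\qquad a_ix_0+\sum_{w\ni i}x_{j,w}\ge M\quad(j\in E_i),$$

where the $a_i$ are independent and uniform on $\{1,M\}$. The pattern is now fixed, the rank is at most $r+1$, and the optimum increases by exactly 1.

## 3 Average case analysis

In this section we show that no program of rank $r$ behaves much worse than these examples.

**Theorem 2.** Let $Z$ be the optimum of a random program of rank $r$ with costs in $[0,1]$. Then for all $a,t\ge0$ and $0<\varepsilon\le1$,

$$\mathbf P\{Z\le a\}\;\mathbf P\{Z\ge(1+\varepsilon)a+t\}\le\exp\Big\{-\frac{\varepsilon^r t}{100\,r}\Big\}.$$

**Corollary 1.** Under the same conditions, if $k$ is a median of $Z$ and $0<\eta\le1$, then

$$\mathbf P\{|Z-k|\ge\eta k\}\le4\exp\Big\{-\frac{\eta^{r+1}k}{600\,r^2}\Big\}.$$

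By Theorem 1, when $\eta k$ is an integer and $\eta^r\le 1/100$, the expression in the exponent is optimal up to a factor $O(r^2\ln(e/\eta))$. For fixed $r$ and $k\to\infty$, Corollary 1 gives $Z=k+O(k^{r/(r+1)})$ in probability. Theorem 1 with $t=\lfloor k^{r/(r+1)}(\ln k)^{-1/(r+1)}\rfloor$ shows that the exponent $r/(r+1)$ cannot be lowered.

**Corollary 2.** Fix $0<\delta<1$. Let $k\to\infty$ and $r=r(k)=o(k)$, and let $Z'$ denote an independent copy of $Z$.

(i) For all random programs of rank $r$ with costs in $[0,1]$ and median optimum $k$,

$$\mathbf P\{Z\le(1+k^{-1/r}+\delta)Z'\}\to1.$$

(ii) For all sufficiently large integers $k$ there is such a program with

$$\mathbf P\{Z\ge(1+k^{-1/r}-\delta)Z'\}\ge1/31.$$

For instance, if $r\sim\beta\ln k$, the worst ratio is $1+e^{-1/\beta}$. It increases from 1 to 2 as $\beta$ goes from 0 to infinity. Taking $r=\lceil\max_ib_i\rceil$ in (i) gives the following statement about the model of [1].

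**Corollary 3.** Consider a sequence of fuzzy programs whose matrices have independent random rows. If a median $k$ of the optimum tends to infinity and $\max_ib_i=o(\ln k)$, then the ratio of the optima of two independent instances tends to 1 in probability.

No further condition on $G$, $M$, $m$, $n$ or the distributions is needed. Corollary 3 and the average case theorem of [1] complement each other: the former concerns typical coefficients on every pattern, and the latter all coefficients on a typical pattern.

The proof of Theorem 2 rests on an inequality for the cube $Q_m=\{0,1\}^m$. Let $\mu$ denote the uniform measure on a cube. Fix $r$ and $\varepsilon$, and from now on put

$$p=33\,\varepsilon^{-r}.$$

**Definition.** A *witness system* for $Q_m$ consists of a finite set $U$, weights $c_j\in[0,1]$ for $j\in U$, and sets $W_1,\dots,W_m\subseteq U$ of size at most $r$. For $\omega,\sigma,\tau\in Q_m$ and $J\subseteq U$ put

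$$d_\omega(\sigma,\tau;J)=\frac1r\,c\Big(\Big(\bigcup_{i:\ \sigma_i=\omega_i\ne\tau_i}W_i\Big)\setminus J\Big)+\big|\{i:\ \sigma_i\ne\omega_i=\tau_i\}\big|.$$

For a nonempty set $\mathcal A\subseteq Q_m$ put

$$d_\omega(\sigma,\mathcal A;J)=\min_{\tau\in\mathcal A}d_\omega(\sigma,\tau;J),\qquad H(J)=\mathbf E_\sigma\exp\{d_\omega(\sigma,\mathcal A;J)/p\},$$

where $\sigma$ is uniform on $Q_m$. Let $J$ contain each element of $U$ independently with probability $\varepsilon$, and define

$$N(\mathcal A,\omega)=\sup\big(\mathbf E_J H(J)^p\big)^{1/p},$$

the supremum being taken over all witness systems.

Since $0\le d_\omega\le m$, this supremum is finite and at least 1. It is taken separately for each $\omega$, which will allow the witnesses to depend on $\omega$ in an arbitrary way. In Section 4 we prove the following.

**Proposition 1.** For every nonempty $\mathcal A\subseteq Q_m$ and uniformly random $\omega\in Q_m$,

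$$\mathbf E_\omega N(\mathcal A,\omega)\le1/\mu(\mathcal A).$$

**Proof of Theorem 2.** 1. *Two alternatives for each requirement.* Fix requirements $F_i^0,F_i^1$ of rank at most $r$, $i=1,\dots,m$. For $\sigma\in Q_m$ let $Z(\sigma)$ be the optimum for $F_1^{\sigma_1},\dots,F_m^{\sigma_m}$, and put

$$\mathcal A=\{\sigma:Z(\sigma)\le a\},\qquad\mathcal B=\{\sigma:Z(\sigma)\ge(1+\varepsilon)a+t\}.$$

We claim that

$$\mu(\mathcal A)^2\mu(\mathcal B)\le e^{-t/(pr)}. \tag{5}$$

We may assume that $\mathcal A\neq\emptyset$. By Proposition 1 there is $\omega\in\mathcal A$ with $N(\mathcal A,\omega)\le\mu(\mathcal A)^{-2}$. Let $U$ be an optimal solution for $\omega$, so that $c(U)\le a$. For each $i$ choose a minimal member $W_i\subseteq U$ of $F_i^{\omega_i}$. This gives a witness system.

Let $\sigma\in Q_m$, $\tau\in\mathcal A$ and $J\subseteq U$. An optimal solution for $\tau$ satisfies $F_i^{\sigma_i}$ whenever $\sigma_i=\tau_i$. For each $i$ with $\sigma_i=\omega_i\ne\tau_i$, add $W_i$ to it. For each $i$ with $\sigma_i\ne\omega_i=\tau_i$, add any minimal member of $F_i^{\sigma_i}$, at a cost of at most $r$. The result is feasible for $\sigma$. Minimizing over $\tau$, we obtain

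$$Z(\sigma)\le a+c(J)+r\,d_\omega(\sigma,\mathcal A;J).$$

Applying this to all $\sigma\in\mathcal B$ gives

$$H(J)\ge\mu(\mathcal B)\exp\Big\{\frac{\varepsilon a+t-c(J)}{pr}\Big\}.$$

Since $\mathbf E\,c(J)\le\varepsilon a$, Jensen's inequality yields

$$\mu(\mathcal B)e^{t/(pr)}\le\mathbf E_JH(J)\le N(\mathcal A,\omega)\le\mu(\mathcal A)^{-2},$$

which is (5).

2. *Arbitrary distributions.* Let $(F_i^0)$ and $(F_i^1)$ be independent copies of the random program. Let $\sigma$ be uniform on $Q_m$ and independent of them, and let $\bar\sigma$ be the opposite vertex. Then $Z(\sigma)$ and $Z(\bar\sigma)$ are independent copies of $Z$. Conditioning on the $2m$ requirements and using (5), we get

$$\begin{aligned}\mathbf P\{Z\le a\}\,\mathbf P\{Z\ge(1+\varepsilon)a+t\}&=\mathbf P\{\sigma\in\mathcal A,\ \bar\sigma\in\mathcal B\}\\&\le\mathbf E\min\{\mu(\mathcal A),\mu(\mathcal B)\}\le e^{-t/(3pr)}.\end{aligned}$$

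As $3p=99\,\varepsilon^{-r}$, the theorem follows. ∎

**Proof of Corollary 1.** Take $\varepsilon=\eta r/(r+1)$ and $t=\eta k/(r+1)$. Then $\varepsilon^r\ge\eta^r/e$, and $(1+\varepsilon)a+t\le a+\eta k$ for $0\le a\le k$. For such $a$, Theorem 2 gives

$$\mathbf P\{Z\le a\}\,\mathbf P\{Z\ge a+\eta k\}\le\exp\{-\eta^{r+1}k/(600r^2)\}.$$

Apply this with $a=k$ and with $a=(1-\eta)k$. ∎

**Proof of Corollary 2.** Put $\theta=k^{-1/r}$.

1. *Upper bound.* Let $\varepsilon=\min\{1,\theta+\delta/4\}$. We first check that $\varepsilon^rk/r\to\infty$. If $\varepsilon=1$, this is the assumption $r=o(k)$. Otherwise

$$\varepsilon^rk/r\ge\max\{(1+\delta/4)^r,\ (\delta/4)^rk\}/r,$$

and the right-hand side tends to infinity with $k$, uniformly in $r$.

Hence $q=\exp\{-\delta\varepsilon^rk/(800r)\}\to0$. Let $a$ be the least number with $\mathbf P\{Z\le a\}\ge q$. By Theorem 2 with $t=\delta k/4$,

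$$\mathbf P\{a\le Z<(1+\varepsilon)a+\delta k/4\}\ge1-2q.$$

Since $k$ is a median, for small $q$ we have $k<2a+k/4$, and so $a>k/3$. The ratio of the endpoints of this interval is therefore at most $1+\varepsilon+3\delta/4\le1+\theta+\delta$. This proves (i).

2. *Lower bound.* If $\theta\le\delta$, any deterministic program of rank 1 with optimum $k$ will do. Otherwise $r>\ln k/\ln(1/\delta)$, and we apply Theorem 1 with $t=\lfloor(\theta-\delta/2)k\rfloor$. For large $k$ we have $\eta\ge\max\{\delta/3,\theta-\delta\}$, and $\eta^rk\le(1-\delta/2)^r\to0$. So the event that $Z'=k$ and $Z>(1+\eta)k$ has probability at least $1/30-o(1)$. ∎

## 4 Proof of Proposition 1

Write $\|f\|=(\mathbf Ef^p)^{1/p}$ and $u_+=\max\{u,0\}$. Recall that $p\ge33$. For $y,z>0$ define

$$\Psi(y,z)=\frac{y+z}2-\frac{(y-z)_+^2}{y+z}.$$

We need two properties of this function. First, for every real $\lambda$,

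$$\frac{\Psi(y,z)+\Psi(z,y)}2=\frac{2yz}{y+z}\le2\lambda^2y+2(1-\lambda)^2z. \tag{6}$$

Second, $\Psi$ is increasing in both variables on the convex cone $2/3\le y/z\le3/2$. Indeed, its partial derivatives are $1/2\mp2v+v^2$, where $v=(y-z)_+/(y+z)\le1/5$.

The following lemma improves the triangle inequality when the function with the larger norm is the smaller one on a set of sufficient weight.

**Lemma 1.** Let $f,g$ be positive functions on a finite probability space, and let $h=(f+g)/2$. Suppose that

$$e^{-1/p}\le f/g\le e^{1/p}\qquad\text{and}\qquad\mathbf E\big[h^p\,\mathbf 1_{\{f\le g\}}\big]\ge\frac{11}p\,\mathbf Eh^p.$$

Then $\|h\|\le\Psi(\|f\|,\|g\|)$.

**Proof.** By homogeneity assume that $\|h\|=1$, and let $\pi$ be the probability measure with density $h^p$. Put $s=(f-g)/(f+g)$. Then $|s|\le1/(2p)$ and $\pi\{s\le0\}\ge11/p$. Moreover,

$$y:=\|f\|=\big(\mathbf E_\pi(1+s)^p\big)^{1/p},\qquad z:=\|g\|=\big(\mathbf E_\pi(1-s)^p\big)^{1/p}.$$

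Let $u=\mathbf E_\pi s$ and write $y=1+u+\alpha$, $z=1-u+\beta$. Jensen's inequality gives $\alpha,\beta\ge0$, and the bound on $|s|$ gives $\alpha\le1/p$.

We show that $\beta\ge5u_+^2$. Suppose that $u>0$, and put $V=(1-s)/(1-u)$. Then $\mathbf E_\pi V=1$, and $V\ge1+u$ wherever $s\le0$. The expression $V^p-1-p(V-1)$ is nonnegative everywhere, and it is at least $p(p-1)u^2/2$ wherever $V\ge1+u$. Therefore

$$\mathbf E_\pi V^p\ge1+w,\qquad\text{where}\quad w=\frac{11}2(p-1)u^2\le\frac{11}{8p}\le\frac1{24}.$$

Using $(1+w)^{1/p}-1\ge\ln(1+w)/p\ge24w/(25p)$, we obtain

$$\beta=(1-u)\big((\mathbf E_\pi V^p)^{1/p}-1\big)\ge\frac{65}{66}\cdot\frac{24}{25}\cdot\frac{11}2\cdot\frac{32}{33}\,u^2\ge5u^2.$$

Now $y-z\le2u_++\alpha$, so by the Cauchy–Schwarz inequality

$$(y-z)_+^2\le5u_+^2+5\alpha^2\le\beta+\alpha=y+z-2.$$

Since $y+z\ge2$, it follows that $\Psi(y,z)\ge(y+z)/2-(y+z-2)/2=1$. ∎

We prove Proposition 1 by induction on $m$. For $m=0$ both sides equal 1. Let $m\ge1$, and for $s\in\{0,1\}$ let

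$$\mathcal A_s=\{\tau'\in Q_{m-1}:(\tau',s)\in\mathcal A\}.$$

Fix $\omega'\in Q_{m-1}$. Put $N_s=N(\mathcal A_s,\omega')$, with $N_s=\infty$ if $\mathcal A_s$ is empty, and

$$n_s=\min\{N_s,\ e^{1/p}N_{1-s}\}.$$

Both $n_0$ and $n_1$ are finite, and $e^{-1/p}\le n_0/n_1\le e^{1/p}$. We claim that

$$N(\mathcal A,(\omega',s))\le\Psi(n_s,n_{1-s}). \tag{7}$$

Let $\omega=(\omega',s)$ and fix any witness system. With $\sigma'$ uniform on $Q_{m-1}$, define

$$f(J)=\mathbf E_{\sigma'}\exp\{d_\omega((\sigma',s),\mathcal A;J)/p\},\qquad g(J)=\mathbf E_{\sigma'}\exp\{d_\omega((\sigma',1-s),\mathcal A;J)/p\}.$$

Then $H=(f+g)/2$. We check the conditions of Lemma 1.

Consider the effect on $d_\omega(\sigma,\tau;J)$ of changing $\sigma_m$ from $s$ to $1-s$. If $\tau_m=s$, it increases by 1. If $\tau_m=1-s$, it decreases by an amount between 0 and $c(W_m\setminus J)/r\le1$. Consequently $e^{-1/p}\le f/g\le e^{1/p}$, and $f(J)\le g(J)$ whenever $W_m\subseteq J$.

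Replacing $J$ by $J\cup W_m$ decreases each $d_\omega(\sigma,\tau;J)$ by at most 1. Hence $H(J\cup W_m)^p\ge H(J)^p/e$, and

$$\mathbf E\big[H^p\,\mathbf 1_{\{W_m\subseteq J\}}\big]=\varepsilon^{|W_m|}\,\mathbf EH(J\cup W_m)^p\ge\frac{\varepsilon^r}{e}\,\mathbf EH^p\ge\frac{11}p\,\mathbf EH^p.$$

Lemma 1 now gives $\|H\|\le\Psi(\|f\|,\|g\|)$.

If we restrict the minimum over $\tau$ to points with $\tau_m=\sigma_m$, the last coordinate contributes nothing to $d_\omega$. Since $U,W_1,\dots,W_{m-1}$ is a witness system for $Q_{m-1}$, this shows that $\|f\|\le N_s$ and $\|g\|\le N_{1-s}$. Together with the bound on $f/g$, we get $\|f\|\le n_s$ and $\|g\|\le n_{1-s}$. Both pairs $(\|f\|,\|g\|)$ and $(n_s,n_{1-s})$ lie in the cone on which $\Psi$ is increasing. Thus $\|H\|\le\Psi(n_s,n_{1-s})$ for every witness system, which proves (7).

Put $\mu_s=\mu(\mathcal A_s)$. Average (7) over $s$ and apply (6) with $\lambda=\mu_0/(\mu_0+\mu_1)$:

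$$\mathbf E_sN(\mathcal A,(\omega',s))\le\frac{2(\mu_0^2n_0+\mu_1^2n_1)}{(\mu_0+\mu_1)^2}.$$

We have $\mu_s^2\,\mathbf E_{\omega'}n_s\le\mu_s$, by the induction hypothesis if $\mu_s>0$ and trivially otherwise. Averaging over $\omega'$ gives

$$\mathbf E_\omega N(\mathcal A,\omega)\le\frac2{\mu_0+\mu_1}=\frac1{\mu(\mathcal A)}.$$

This proves Proposition 1. ∎

## 5 Large right-hand sides

For fuzzy programs with independent rows, the right-hand sides may be much larger than in Corollary 3, provided that $m$ and $n$ are not too large compared with the optimum.

**Theorem 3.** There is an absolute constant $C$ such that every fuzzy program with independent rows and $\max_ib_i\le B$, where $B\ge1$, satisfies

$$\operatorname{Var}Z\le C\,MB\,\ln(2B)\ln(2m)\ln(2n)\;\mathbf EZ.$$

In particular, if $M$ is bounded, $\mathbf EZ\to\infty$ and $\ln(mn)\le(\mathbf EZ)^{o(1)}$, then $Z/\mathbf EZ\to1$ in probability whenever $B\le(\mathbf EZ)^{1-\delta}$ for a fixed $\delta>0$.

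The factor $B$ is necessary. Take rows with disjoint supports of even size $B$ and $b_i=B$, and let the nonzero elements of each row be all 1 or all 2 with equal probability. Then $\operatorname{Var}Z=B\,\mathbf EZ/12$.

The sampling step in the proof follows the margin argument of Schapire, Freund, Bartlett and Lee [8].

**Proof.** 1. *Reduction to the cube.* Take two independent copies of each row and define $Z(\sigma)$ as in Section 3. Let $K$ be the least size of a set satisfying all $2m$ rows. Then $\mathbf EK\le2\,\mathbf EZ$ and

$$\operatorname{Var}Z=\tfrac12\mathbf E(Z(\sigma)-Z(\bar\sigma))^2\le2\,\mathbf E\operatorname{Var}_\sigma Z(\sigma). \tag{8}$$

Fix the $2m$ rows. Let $X=X(\sigma)$ be an optimal solution for $\sigma$, so that $|X|\le K$. Let $\Delta_i\in[0,B]$ be the amount by which $X$ violates the copy of row $i$ not selected by $\sigma$. Adding at most $\lceil\Delta_i\rceil$ columns satisfies that copy. Writing $\sigma^i$ for $\sigma$ with coordinate $i$ changed, the Efron–Stein inequality [2] gives

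$$\operatorname{Var}_\sigma Z(\sigma)\le\tfrac12\sum_i\mathbf E_\sigma(Z(\sigma^i)-Z(\sigma))_+^2\le\tfrac12\,\mathbf E_\sigma\sum_i\lceil\Delta_i\rceil^2. \tag{9}$$

2. *Counting violated rows.* Let $\mathcal T$ be a family of sets of rows, and suppose that for each $\sigma$ some $T(\sigma)\in\mathcal T$ contains no row selected by $\sigma$. A fixed $T$ has this property with probability at most $2^{-|T|}$. Hence $\mathbf E_\sigma2^{|T(\sigma)|}\le|\mathcal T|$, and

$$\mathbf E_\sigma|T(\sigma)|\le\log_2|\mathcal T|. \tag{10}$$

Put $L=K\log_2(n+1)$. There are at most $2^L$ sets of at most $K$ columns. Applying (10) to the sets of rows which they violate, we get $\mathbf E_\sigma|\{i:\Delta_i>0\}|\le L$.

Now let $d>0$ and $\rho=2MB\ln(8m)/d^2$. We claim that

$$\mathbf E_\sigma|\{i:\Delta_i>2d\}|\le2\rho L. \tag{11}$$

For $\rho\ge1$ this follows from the previous bound. Otherwise, for $Y\subseteq[n]$ let $T_Y$ be the set of rows whose left-hand side at $Y$ is less than $\rho(b_i-d)$.

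Choose $Y$ by retaining each element of $X$ independently with probability $\rho$. The left-hand side of a row at $Y$ is a sum of independent variables in $[0,M]$. By the Chernoff bounds, a selected row belongs to $T_Y$ with probability at most $\exp\{-\rho d^2/(2MB)\}=1/(8m)$. An unselected row with $\Delta_i>2d$ lies outside $T_Y$ with at most the same probability. Also, $|Y|>2\rho K$ with probability at most $1/2$.

So for each $\sigma$ there is a set $Y$ for which none of these events occurs. Applying (10) to $\mathcal T=\{T_Y:|Y|\le2\rho K\}$ proves (11).

3. *Summation.* We have

$$\lceil\Delta_i\rceil^2\le\mathbf 1_{\{\Delta_i>0\}}+\sum_{0\le l<\log_2B}4^{l+1}\,\mathbf 1_{\{\Delta_i>2^l\}}.$$

Using (11) with $2d=2^l$, we obtain

$$\mathbf E_\sigma\sum_i\lceil\Delta_i\rceil^2\le L\big(1+64MB\ln(8m)\lceil\log_2B\rceil\big).$$

Together with (8), (9) and $\mathbf EK\le2\,\mathbf EZ$, this proves the theorem. ∎

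## 6 Concluding remarks

We have determined asymptotically the worst ratio between two independent optima of a covering program of rank $r$ with costs in $[0,1]$ and median optimum $k\to\infty$. For $r=o(k)$ it is $1+k^{-1/r}+o(1)$. When $r=o(\ln k)$, solving a single instance therefore predicts the optimum of a new instance from the same distribution, whatever the pattern is.

Negative elements cannot be admitted without further conditions. Let $1<M\le2$ and minimize $x_0+\dots+x_n$ subject to $x_0\ge1$, $x_j-x_1\ge0$ for $j=2,\dots,n$, and $ax_0+x_1\ge M$. If $a$ is uniform on $\{1,M\}$, the optimum is 1 or $n+1$ with equal probability.

Two questions remain open. For fixed $r\ge2$, our upper and lower bounds on the fluctuations differ by a factor of order $(\ln k)^{1/(r+1)}$. Also, the examples of Theorem 1 use a random coefficient shared by several rows. We do not know whether the condition $\max_ib_i=o(\ln k)$ in Corollary 3 can be weakened when all rows are independent and $m$ and $n$ are unrestricted.
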